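# Cross-Validation with a Data-Driven Training Set Size: Oracle Inequalities, Lower Bounds, and Full-Sample Variance under Squared Error Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle inequalities of Dudoit and van der Laan fix a validation proportion $p$ in advance and compare with predictors trained on $n(1-p)$ of $n$ i.i.d. observations. We let each candidate in a finite library have its own $p$, with at most $K$ candidates in each dyadic range below the largest proportion $\bar p$. For squared error loss, assume only that $E(|Y|^2\mid X)\le M^2$ for a known $M$. We construct one aggregated predictor whose expected excess risk is at most

$$\text{bias}^2+(1-p)\,\text{variance}+cM^2\,\frac{\log(2K\bar p/p)}{np}$$

for every candidate simultaneously. The variance is thus rescaled to the full sample size, and the candidates need be neither bounded nor stable. For losses in $[0,M]$, a penalized selector adapts to $p$, without the variance reduction, with remainder $4M\sqrt{\log(2K\bar p/p)/(np)}$. For the squared error and indicator losses, these remainders, capped at a constant, have the optimal worst-case order for simultaneous guarantees when $K\bar p/p$ is large. The coefficient $1-p$ cannot be lowered. The numerical constant $c$ is very large, and the aggregated predictor is not computationally efficient.

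**Keywords:** Adaptation, aggregation, cross-validation, model selection, oracle inequality, sample splitting.

## 1 Introduction

Cross-validation spends a proportion $p$ of a sample on judging predictors and the rest on building them. Dudoit and van der Laan (2003) showed how well it chooses among $K$ arbitrary predictors. Write $\tilde\theta(k)$ for the risk of candidate $k$ averaged over training sets of size $n(1-p)$, $\theta_{opt}$ for the optimal risk, and $\hat k$ for the cross-validated selector. For squared error loss, with responses and predictors bounded by $M$, their Theorem 2 gives, for every $\delta>0$,

$$E\tilde\theta(\hat k)-\theta_{opt}\le(1+2\delta)\Big\{E\min_k\tilde\theta(k)-\theta_{opt}\Big\}+2c(M,\delta)\frac{1+\log K}{np}.\tag{1}$$

Their Theorem 1 treats general bounded losses, with a remainder that decreases as $(np)^{-1/2}$.

These bounds leave two costs. First, $p$ must be chosen beforehand, although its best value depends on unknown learning curves. The authors name a data-adaptive choice of $p$ as a goal for later work. Second, the benchmark has the variance of a predictor trained on only $n(1-p)$ observations. Their comparison with the full-sample benchmark therefore requires $p\to0$, which enlarges the remainder.

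Much has since been improved. Van der Vaart et al. (2006) allowed unbounded losses, Lecué and Mitchell (2012) studied refitted and averaged predictors, and Maillard et al. (2021) analyzed averages of hold-out selections. Aggregating on the validation set replaces $1+2\delta$ by one while keeping a remainder of order $\log K/(np)$ (Audibert, 2007, 2009; Lecué and Rigollet, 2014; Høgsgaard et al., 2026). For arbitrary candidates, these inequalities retain both costs.

The second cost can be avoided for special candidates. Sharp inequalities without splitting are known for affine estimators under a fixed design with Gaussian or sub-Gaussian noise (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). Arlot (2008) reaches the full-sample benchmark for regressograms with a leading constant tending to one, and Lei (2025) surveys what stability assumptions provide. On the choice of training size, Cornec (2010) minimizes a confidence bound over $p$, and Patil et al. (2022) compare training sizes on one common validation set. Du et al. (2023) tune subsample averages with an error bound of order at least $n^{-1/2}$.

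Our main result, Theorem 2, addresses both costs for arbitrary candidates under squared error loss. It holds for all the validation proportions in the library at once, has leading constant one, and multiplies each candidate's variance by $1-p$.

The gain is present even for a single $p$. The direct way to obtain the factor $1-p$ from earlier results is to average each candidate over subsamples of $n-q$ observations and to aggregate on the other $q$. For a candidate with variance $v$, the resulting bound exceeds $\text{bias}^2+(1-p)v$ by at least

$$(1-p)\,v\,\frac qn+\frac{\log K}{q}\ \ge\ 2\sqrt{\frac{(1-p)\,v\log K}{n}},$$

up to constants. For fixed $p$ and $K$, and $v\asymp n^{-2/3}$, this is of order $n^{-5/6}$. Our remainder is of order $1/n$.

Adapting to $p$ replaces $\log(2K)$ by $\log(2K\bar p/p)$. Theorem 3 shows that this price is necessary for every procedure.

Section 2 sets out the framework. Section 3 proves the oracle inequalities, first for general losses and then for squared error loss. Section 4 contains the lower bounds, and Section 5 discusses limitations.

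## 2 Cross-validated risk estimation

### 2.1 Loss and risk functions

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with distribution $P$. All maps are assumed measurable, and $P\xi=\int\xi\,dP$. The risk of a predictor $C$ under the loss $L$ is $R(C)=\int L(y,C(x))\,dP(x,y)$, and $\theta_{opt}=\inf_CR(C)$.

For squared error loss, $Y$ takes values in a Euclidean space and $L(y,\hat y)=|y-\hat y|^2$. This includes the Brier score for polychotomous outcomes. Write $\|f\|^2=\int|f(x)|^2dP$ and $C_{opt}(x)=E(Y\mid X=x)$, so that

$$R(C)-\theta_{opt}=\|C-C_{opt}\|^2.$$

For a random vector, $\operatorname{Var}W=E|W-EW|^2$.

### 2.2 Candidates and validation proportions

A *library* is a finite family of candidates $C_k$. Candidate $k$ has a training size $m_k=n(1-p_k)\in\{1,\dots,n-1\}$. For an index set $I$ of size $m_k$, let $C_k^I$ be the predictor that it builds from the empirical distribution of $(Z_i)_{i\in I}$. One algorithm run at several training sizes counts as several candidates.

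Let $I_k$ be a random training set of size $m_k$, independent of the data. Its distribution is otherwise arbitrary, so single splits, equal-sized folds and Monte Carlo splits are all allowed. The cross-validated risk estimator and its target are

$$\hat\theta(k)=E_{I_k}\frac1{np_k}\sum_{i\notin I_k}L\big(Y_i,C_k^{I_k}(X_i)\big),\qquad \tilde\theta(k)=E_{I_k}R\big(C_k^{I_k}\big).$$

Let $C_k^\circ$ denote the fit to the last $m_k$ observations. For squared error loss, the integrated squared bias and variance are

$$b_k=\|EC_k^\circ-C_{opt}\|^2,\qquad v_k=E\|C_k^\circ-EC_k^\circ\|^2.$$

We set both to $+\infty$ if $E\|C_k^\circ\|^2=\infty$. Then $E\tilde\theta(k)-\theta_{opt}=b_k+v_k$.

Put $\bar p=\max_kp_k$. Let $K$ be the largest number of candidates whose proportions fall in a single interval $(2^{-j-1}\bar p,\,2^{-j}\bar p]$, $j\ge0$, and define

$$\ell_k=\log\frac{2K\bar p}{p_k}.$$

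Summing over these intervals gives

$$\sum_ke^{-\ell_k}\le1.\tag{2}$$

If all the proportions are equal, $K$ is the size of the library and $\ell_k=\log(2K)$.

## 3 Results for model selection

We first record two elementary tools. Let $T_b(u)=u\min(1,b/|u|)$ denote truncation at level $b$. The first lemma is a version of the argument of Catoni (2012).

**Lemma 1.** *Let $H$ be a fixed nonempty set of indices. Let $\xi$ be a real function with $P\xi^2<\infty$, which may depend on $(Z_i)_{i\notin H}$. For $b,t>0$, with probability at least $1-2e^{-t}$,*

$$\Big|\frac1{|H|}\sum_{i\in H}T_b(\xi(Z_i))-P\xi\Big|\le\frac{P\xi^2}{b}+\frac{bt}{|H|}.$$

**Proof.** For all real $u$, $\exp(T_1(u))\le1+u+u^2$. Conditionally on $(Z_i)_{i\notin H}$, the mean of $\exp\{\sum_{i\in H}T_1(\xi(Z_i)/b)\}$ is therefore at most $\exp\{|H|(P\xi/b+P\xi^2/b^2)\}$. Apply Markov's inequality, and repeat with $-\xi$. □

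The second lemma is a penalized midpoint form of the offset inequality behind the star algorithm (Audibert, 2007; Liang et al., 2015). Midpoints are used in this way by Mendelson (2019) and Kanade et al. (2022).

**Lemma 2.** *Under squared error loss, let $F_k$ be finitely many predictors of finite risk, and let $a_k$ be real numbers. There are indices $k,k'$ such that $f=(F_k+F_{k'})/2$ satisfies, for every $l$,*

$$R(f)+\frac{a_k+a_{k'}}2+\frac1{18}\|f-F_l\|^2\le R(F_l)+a_l.$$

**Proof.** Let $k$ minimize $R(F_k)+a_k$. Put $e_l=R(F_l)+a_l-R(F_k)-a_k\ge0$ and $d_l=\|F_l-F_k\|$. Among the indices with $e_l\le d_l^2/4$, which include $k$, let $k'$ have the largest $d_l$, and call this value $d$. By the parallelogram law,

$$R(F_l)+a_l-R(f)-\frac{a_k+a_{k'}}2=e_l-\frac{e_{k'}}2+\frac{d^2}4\ge e_l+\frac{d^2}8.$$

Every $l$ satisfies $d_l^2\le\max(d^2,4e_l)$. Hence

$$\|f-F_l\|^2\le(d/2+d_l)^2\le\tfrac94\max(d^2,4e_l)\le18(e_l+d^2/8).\qquad\square$$

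### 3.1 General loss function

For bounded losses, the usual device of minimizing an upper confidence bound is enough (compare Cornec, 2010). The point of the next theorem is the size of the penalty, which Section 4 shows to be of the right order.

**Theorem 1.** *Suppose that $0\le L\le M$. Put $r_k=M\sqrt{\ell_k/(np_k)}$, and let $\hat k$ minimize $\hat\theta(k)+r_k$. Then*

$$E\tilde\theta(\hat k)\le E\min_k\Big\{\tilde\theta(k)+4M\sqrt{\frac{\ell_k}{np_k}}\Big\}.$$

**Proof.** Let $D_k=\hat\theta(k)-\tilde\theta(k)$. Apply Jensen's inequality over $I_k$, and then Hoeffding's lemma conditionally on the training set. This gives $Ee^{\lambda D_k}\le\exp\{\lambda^2M^2/(8np_k)\}$ for real $\lambda$, so that

$$E(|D_k|-r_k)_+\le\int_0^\infty2e^{-2np_k(r_k^2+t^2)/M^2}dt=Me^{-2\ell_k}\sqrt{\frac{\pi}{2np_k}}.$$

Put $\Xi=\sum_k(|D_k|-r_k)_+$. Since $e^{-\ell_k}/\sqrt{p_k}\le1/(2\sqrt{\bar p})$, inequality (2) yields $E\Xi\le M\sqrt{\pi/(8n\bar p)}\le\min_kr_k$. For every $k$,

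$$\tilde\theta(\hat k)\le\hat\theta(\hat k)+r_{\hat k}+\Xi\le\hat\theta(k)+r_k+\Xi\le\tilde\theta(k)+2r_k+2\Xi.$$

Minimize over $k$ and take expectations. □

### 3.2 Squared error loss function

**Theorem 2.** *There is a numerical constant $c$ with the following property. For every library and every $M>0$, one can construct a predictor $\hat C$ from $Z_1,\dots,Z_n$ such that, under squared error loss and for every $P$ with $E(|Y|^2\mid X)\le M^2$ a.s.,*

$$ER(\hat C)-\theta_{opt}\le\min_k\Big\{b_k+(1-p_k)\,v_k+cM^2\frac{\ell_k}{np_k}\Big\}.\tag{3}$$

*The same predictor satisfies*

$$ER(\hat C)\le E\min_k\Big\{R(C_k^\circ)+cM^2\frac{\ell_k}{np_k}\Big\}.\tag{4}$$

Inequality (4) preserves the data-dependent benchmark of (1). Indeed, if all candidates share one random training set $I$, exchangeability gives

$$E\min_kR(C_k^\circ)=EE_I\min_kR(C_k^I)\le E\min_k\tilde\theta(k).$$

The proof has three stages. We first replace each candidate by a predictor that is an average over validation observations and whose excess risk is at most $b_k+(1-p_k)v_k$. No independent data then remain on which to compare these predictors. We therefore split the *difference* of two predictors into pieces, each of which omits many observations, without making the pieces much larger than the difference itself. Finally, we combine the resulting comparisons by Lemma 2.

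By rescaling, take $M=1$ for the rest of this subsection. Then $|C_{opt}|\le1$.

Call a predictor $\Lambda$ *$q$-additive* if it is given in the form

$$\Lambda=\frac1q\sum_{i=1}^q\phi(Z_i),$$

where each $\phi(z)$ is a function of $x$, and the map $\phi$ depends on the data only through $Z_{q+1},\dots,Z_n$. Linear combinations of $q$-additive predictors are $q$-additive. A $q$-additive predictor is also $q'$-additive for $q'\le q$, with summand $(q'/q)\phi(z)+q^{-1}\sum_{q'<i\le q}\phi(Z_i)$.

**Lemma 3.** *If $1\le q\le np_k/2$, there is a $q$-additive predictor $\Lambda_k$, computed from fits of candidate $k$, such that*

$$ER(\Lambda_k)-\theta_{opt}\le b_k+(1-p_k)v_k.$$

**Proof.** Write $m=m_k$, $N=n-q$ and $D=\{q+1,\dots,n\}$, so that $m\le N-q$. Let $U(S)$ be the average of $C_k^I$ over all $m$-subsets $I$ of $S$. Define $\Lambda_k$ through the jackknife-type pseudo-values

$$\phi(Z_i)=U(D)+\frac{q(N+1)}n\big\{U(D\cup\{i\})-U(D)\big\},\qquad i\le q.$$

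We may assume that $b_k+v_k<\infty$. Since $E\Lambda_k=EC_k^\circ$, only the variance needs attention.

Use the orthogonal decomposition of Hoeffding (1948), $C_k^I=\sum_{A\subset I}g_A$, and put $\sigma_d^2=E\|g_A\|^2$ for $|A|=d$. Then $v_k=\sum_{d=1}^m\binom md\sigma_d^2$. A term $g_A$ of order $d$ has coefficient $\rho_d=\binom md/\binom Nd$ in $U(D)$ if $A\subset D$. It has coefficient $\rho_d(N+1-d)/(N+1)$ in $U(D\cup\{i\})$ if $A\subset D\cup\{i\}$.

With $u=q/n$, its coefficient in $\Lambda_k$ is therefore $\rho_d(1-du)$ if $A\subset D$, is $\rho_d(N+1-d)/n$ if $A$ has exactly one element outside $D$, and is zero otherwise. Since $\binom N{d-1}(N+1-d)=d\binom Nd$,

$$E\|\Lambda_k-E\Lambda_k\|^2=\sum_{d=1}^m\binom md\sigma_d^2\,\rho_d\Big\{(1-du)^2+du\,\frac{N+1-d}n\Big\}.$$

Put $s=d-1$. The expression in braces is at most

$$(1-du)^2+du(1-u)=(1-u)(1-su)+s^2u^2\le(1-u)\Big\{1+\Big(\frac{sq}N\Big)^2\Big\}\le(1-u)e^{sq/N},$$

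because $1+z^2\le e^z$ for $z\ge0$. Also, $\rho_d\le(m/N)^d\le(m/N)e^{-sq/N}$. The product of these two bounds is $(1-u)m/N=1-p_k$. □

We next make the predictors bounded. For $j=1,\dots,7$, let

$$H_j=\{i: i\equiv j,\ j+1\text{ or }j+3\pmod 7\}.$$

Each index lies in exactly three of these sets. Any two of them share a residue class, since the differences of $\{0,1,3\}$ cover all residues modulo 7.

Let $\Lambda_k$ be $q_k$-additive, with $q_k$ divisible by 7. Let $\Lambda_{kj}$ be the average of its summands over the indices $i\le q_k$ outside $H_j$. Define

$$F_{kj}=T_7(\Lambda_{kj}),\qquad N_{kj}=F_{kj}-\Lambda_{kj},\qquad F_k=\frac17\sum_jF_{kj}=\Lambda_k+\frac17\sum_jN_{kj}.$$

Neither $F_{kj}$ nor $N_{kj}$ depends on the observations with $i\in H_j$ and $i\le q_k$.

Fix the constants

$$\gamma=4\cdot10^{-6},\qquad B_1=160/\gamma,\qquad B_2=2B_1^2,\qquad\kappa=10^6B_2,$$

and put $\|f\|_*=\|T_{B_1}(f)\|$. This functional is finite, even and subadditive, and $\|af\|_*\le\|f\|_*\le\|f\|$ for $|a|\le1$. Let

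$$\nu_k=\frac17\sum_j\|N_{kj}\|_*^2.$$

**Lemma 4.** *Conditionally on $(Z_i)_{i>q_k}$, we have $E\{R(F_k)+\frac47\nu_k\}\le ER(\Lambda_k)$.*

**Proof.** Assume that the right side is finite, and fix $x$ at which the summands are square integrable. Put $W=\Lambda_{k1}(x)$, $W'=T_7(W)$ and $\eta=C_{opt}(x)$. Define

$$J(W)=|EW-\eta|^2+\tfrac47\operatorname{Var}W=\tfrac37|EW|^2+\tfrac47E|W|^2-2\eta\cdot EW+|\eta|^2.$$

Since $W$ averages $4q_k/7$ of the i.i.d. summands, $J(W)=E|\Lambda_k(x)-\eta|^2$.

A Hoeffding component indexed by a nonempty set of observations occurs in at most four of the $F_{kj}(x)$. Applying the Cauchy–Schwarz inequality to each component gives $\operatorname{Var}F_k(x)\le\frac47\operatorname{Var}W'$. (This is the variance drop argument of Madiman and Barron, 2007.) Hence $E|F_k(x)-\eta|^2\le J(W')$.

Finally, put $Q=W-W'$. Then $|W|^2-|W'|^2=14|Q|+|Q|^2$, and $|EW|^2-|EW'|^2\ge2EW'\cdot EQ\ge-14E|Q|$. Therefore

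$$J(W)-J(W')\ge(-6+8-2)E|Q|+\tfrac47E|Q|^2=\tfrac47E|N_{k1}(x)|^2.$$

Integrate over $x$, and note that the $N_{kj}$ are identically distributed. □

The next lemma supplies the splitting. Let $q=7\cdot2^r$ with $r\ge1$. For $V\in\{2,4,\dots,2^r\}$, cut each residue class of $\{1,\dots,q\}$ into $V$ fixed blocks of equal size. Let $\mathcal W_V$ consist of the vectors $w\in\{-1,0,1\}^q$ that are constant on blocks and take each of the values $+1$ and $-1$ on at least one eighth of every residue class. Note that $|\mathcal W_V|\le3^{7V}\le e^{8V}$.

The proof combines a ghost sample with the pigeonhole argument of partial coloring (Beck, 1981). Grouping sets by their traces is borrowed from bounds for cancellative families (Frankl and Füredi, 1984).

**Lemma 5.** *Let $\Lambda=q^{-1}\sum_{i\le q}\phi(Z_i)$ be $q$-additive. With probability at least $1-103e^{-V/128}$, some $w\in\mathcal W_V$ satisfies*

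$$\Big\|\frac1q\sum_{i\le q}w_i\phi(Z_i)\Big\|_*\le2\|\Lambda\|_*.$$

**Proof.** Condition on $(Z_i)_{i>q}$ and put $s=7V$. The sums of $\phi(Z_i)/q$ over the blocks are i.i.d. random functions $\zeta_1,\dots,\zeta_s$. Adjoin independent copies $\zeta_{s+1},\dots,\zeta_{2s}$.

For an $s$-subset $A$ of $\{1,\dots,2s\}$, let $\Sigma_A=\sum_{a\in A}\zeta_a$. Define the rank of $A$ as the number of $s$-subsets $A'$ with $\|\Sigma_{A'}\|_*\le\|\Sigma_A\|_*$. For any $z>0$, at most $z$ subsets have rank at most $z$.

Put $\delta=4e^{-V/64}$. By exchangeability, the rank of $\{1,\dots,s\}$ exceeds $\delta4^s$, except with probability at most

$$\delta4^s\Big/\binom{2s}s\le2\delta\sqrt s\le103e^{-V/128}.$$

On this event, more than $\delta4^s$ sets $A$ satisfy $\|\Sigma_A\|_*\le\|\Lambda\|_*$. More than $\delta2^s$ of them have the same intersection with $\{s+1,\dots,2s\}$. Let $\mathcal F$ be the family of their intersections with $\{1,\dots,s\}$. For $A,A'\in\mathcal F$, the adjoined terms cancel, so

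$$\Big\|\sum_{a\in A}\zeta_a-\sum_{a\in A'}\zeta_a\Big\|_*\le2\|\Lambda\|_*.$$

It remains to find such a pair for which the block vector $1_A-1_{A'}$ lies in $\mathcal W_V$. Suppose that $A$ and $A'$ are independent uniform subsets of $\{1,\dots,s\}$. In each residue class, the numbers of blocks in $A\setminus A'$ and in $A'\setminus A$ are each binomial $(V,1/4)$. By Hoeffding's inequality, each is below $V/8$ with probability at most $e^{-V/32}$. Thus at most $14e^{-V/32}4^s$ ordered pairs are unsuitable, whereas $|\mathcal F|^2>16e^{-V/32}4^s$. □

We can now compare a midpoint with a third predictor. Products of pieces are evaluated on observations omitted by both factors, as in the pairwise out-of-bag estimates of Du et al. (2023).

**Lemma 6.** *Let $\Lambda_k,\Lambda_{k'},\Lambda_l$ be additive, with sizes $q_k,q_{k'},q_l$ of the form $7\cdot2^r$, $r\ge1$. Let $q$ be the smallest size, and put*

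$$f=\tfrac12(F_k+F_{k'}),\qquad h=f-F_l,\qquad\Delta=R(f)-R(F_l).$$

*There is a statistic $\hat\Gamma(k,k',l)$ such that, for every $t\ge1$, with probability at least $1-137e^{-t}$,*

$$\Delta-\frac{\nu_l}2-\frac{\kappa t}q\ \le\ \hat\Gamma(k,k',l)\ \le\ \Delta+\frac{\|h\|^2+\nu_k+\nu_{k'}}{18}-\frac{\nu_l}9+\frac{\kappa t}q.\tag{5}$$

**Proof.** *Decomposition.* Write

$$\Lambda=\tfrac12(\Lambda_k+\Lambda_{k'})-\Lambda_l=\frac1q\sum_{i\le q}\phi(Z_i)$$

in $q$-additive form. For $w\in\mathcal W_V$, define

$$g_a=\tfrac17\big(\tfrac12N_{ka}+\tfrac12N_{k'a}-N_{la}\big),\qquad a=1,\dots,7,$$

$$g_8=\frac1{2q}\sum_{i\le q}(1+w_i)\phi(Z_i),\qquad g_9=\frac1{2q}\sum_{i\le q}(1-w_i)\phi(Z_i).$$

Then $h=\sum_{a=1}^9g_a$. Put $\bar g_a=T_{B_1}(g_a)$ and $\mathcal E(w)=\sum_a\|\bar g_a\|^2$.

If no $g_a(x)$ is truncated, then $h(x)=\sum_a\bar g_a(x)$. Otherwise, $\sum_a|\bar g_a(x)|^2\ge B_1^2$ and $|h(x)-\sum_a\bar g_a(x)|\le14+9B_1\le10B_1$. In both cases,

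$$\Big|h-\sum_a\bar g_a\Big|\le\frac{10}{B_1}\sum_a|\bar g_a|^2.\tag{6}$$

Let $s_j=\frac12(F_{kj}+F_{k'j})+F_{lj}$, so that $|s_j|\le14$ and $f+F_l=\frac17\sum_js_j$. Define

$$\xi_{aj}(x,y)=\bar g_a(x)\cdot\{s_j(x)-2y\}+2\gamma|\bar g_a(x)|^2.$$

We have $\Delta=P\{h\cdot(f+F_l-2C_{opt})\}$, and the second factor is bounded by 16. Since $160/B_1=\gamma$, inequality (6) gives

$$\Delta+\gamma\mathcal E(w)\le\frac17\sum_{a,j}P\xi_{aj}\le\Delta+3\gamma\mathcal E(w).\tag{7}$$

Moreover, $|\xi_{aj}|\le|\bar g_a|(334+2|y|)$. The moment assumption therefore gives $P\xi_{aj}^2\le336^2\|\bar g_a\|^2\le\gamma B_2\|\bar g_a\|^2$.

*Estimation.* Let $H_{aj}$ consist of the indices $i\le q$ in $H_j$ that also satisfy $i\in H_a$ if $a\le7$, $w_i=-1$ if $a=8$, and $w_i=1$ if $a=9$. For fixed $w$, the function $\xi_{aj}$ does not depend on the observations in $H_{aj}$, and $|H_{aj}|\ge3q/56\ge q/20$.

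Write $\hat P_H$ for the truncated mean in Lemma 1 with $b=B_2$, and set

$$\hat\Delta=\min\Big\{64,\ \min_V\min_{w\in\mathcal W_V}\Big[\frac17\sum_{a,j}\hat P_{H_{aj}}\xi_{aj}+\frac{1620B_2V}q\Big]\Big\}.$$

Apply Lemma 1, with $t+9V$ in place of $t$, to every $(V,w,a,j)$. The total failure probability is at most $126\sum_Ve^{8V}e^{-t-9V}\le20e^{-t}$. Outside this event, for all $V$ and $w$,

$$\Big|\frac17\sum_{a,j}\big(\hat P_{H_{aj}}\xi_{aj}-P\xi_{aj}\big)\Big|\le\gamma\mathcal E(w)+\frac{180B_2(t+9V)}q.$$

Both $f$ and $F_l$ have excess risk in $[0,64]$, so $|\Delta|\le64$. Together with (7), this shows that, for all $V$ and $w\in\mathcal W_V$,

$$\Delta-\frac{180B_2t}q\le\hat\Delta\le\Delta+4\gamma\mathcal E(w)+\frac{180B_2(t+18V)}q.\tag{8}$$

*Choice of $w$.* Let $V$ be a power of two in $[128t,256t]$, and suppose first that $V\le q/7$. Except with probability $103e^{-t}$, Lemma 5 supplies a $w$ for which $\|g_8\|_*$ and $\|g_9\|_*$ are at most $3\|\Lambda\|_*$. By subadditivity and the Cauchy–Schwarz inequality,

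$$\|\Lambda\|_*^2\le8\Big(\|h\|^2+\sum_{a\le7}\|g_a\|_*^2\Big),\qquad\sum_{a\le7}\|g_a\|_*^2\le21(\nu_k+\nu_{k'}+\nu_l).$$

Thus $\mathcal E(w)\le3045(\|h\|^2+\nu_k+\nu_{k'}+\nu_l)$. Since $4\gamma\cdot3045\le1/18$, inequality (8) gives

$$\hat\Delta\le\Delta+\frac{\|h\|^2+\nu_k+\nu_{k'}+\nu_l}{18}+\frac{830000B_2t}q.\tag{9}$$

If instead $V>q/7$, then $q<1792t$, and (9) follows from $\hat\Delta\le64\le\Delta+128$.

*Estimation of $\nu_l$.* Let $\hat\nu_l=\frac17\sum_j\hat P_{H_{jj}}|T_{B_1}(N_{lj})|^2$. The functions being averaged lie in $[0,B_2/2]$. By Lemma 1, except with probability $14e^{-t}$,

$$|\hat\nu_l-\nu_l|\le\nu_l/2+3B_2t/q.\tag{10}$$

Put $\hat\Gamma=\hat\Delta-\hat\nu_l/3$. This statistic depends on neither $t$ nor $P$, and (5) follows from (8)–(10). □

**Proof of Theorem 2.** The predictor constructed below is bounded by 7, so its excess risk is at most 64. The required comparisons with candidates having $np_k<28$ therefore hold for every sample. Discard these candidates, and take $\hat C=0$ if none remain.

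For each remaining candidate, let $q_k$ be the largest number $7\cdot2^r$ not exceeding $np_k/2$. Then $q_k\ge14$ and $q_k>np_k/4$. Form a list with two $q_k$-additive predictors for each candidate. One is the predictor of Lemma 3. The other is $C_k^\circ$, whose summand is constant in $z$. From now on, indices run over this list. Each entry inherits $p_k$, $q_k$ and $\ell_k$ from its candidate, so $\sum_ke^{-\ell_k}\le2$ by (2).

Put $r_k=4\kappa\ell_k/q_k$. Let $(\hat k,\hat k')$ minimize

$$\Psi(k,k')=\max_l\big\{\hat\Gamma(k,k',l)+r_k+r_{k'}-5r_l\big\},$$

and define $\hat C=(F_{\hat k}+F_{\hat k'})/2$.

For a triple $\tau=(k,k',l)$, let $e_\tau$ be the smallest nonnegative number for which (5) holds with $e_\tau$ in place of $\kappa t/q$. Put

$$\Xi=\sum_\tau(e_\tau-r_k-r_{k'}-r_l)_+.$$

Let $i$ be a member of $\tau$ with the smallest validation proportion. It has the smallest size $q_i$ and the largest $\ell_i$, and $e^{-\ell_i}/q_i\le2/(n\bar p)$. Integrating the tail bound of Lemma 6 gives

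$$E(e_\tau-r_i)_+\le\frac{137\kappa}{q_i}e^{-4\ell_i}\le\frac{274\kappa}{n\bar p}\,e^{-\ell_k-\ell_{k'}-\ell_l}.$$

Hence $E\Xi\le2192\kappa/(n\bar p)$.

Apply Lemma 2 with $a_k=\nu_k/9+4r_k$. For the resulting pair and every $l$, the upper bound in (5) gives

$$\hat\Gamma(k,k',l)\le4r_l-2r_k-2r_{k'}+e_\tau\le5r_l-r_k-r_{k'}+\Xi.$$

Thus $\Psi(\hat k,\hat k')\le\Xi$. The lower bound in (5), applied to $(\hat k,\hat k',l)$, now yields

$$R(\hat C)\le R(F_l)+\frac{\nu_l}2+6r_l+2\Xi\qquad\text{for every }l.\tag{11}$$

Since $\ell_l\ge\log2$, we have $6r_l+2E\Xi\le10^4\kappa\,\ell_l/(np_l)$.

For the entries from Lemma 3, take expectations in (11) and apply Lemmas 4 and 3. This proves (3) with $c=10^4\kappa$. For the entries $C_k^\circ$, the conditioning in Lemma 4 leaves no randomness, so $R(F_l)+\nu_l/2\le R(C_k^\circ)$ a.s. Minimizing (11) over these entries before taking expectations proves (4). □

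### 3.3 Comparison with predictors trained on the full sample

For some standard predictors, the bias hardly depends on the sample size and the variance is nearly inversely proportional to it. Theorem 2 then reaches the full-sample benchmark with $p$ near $1/2$. Write $C_k(\cdot\mid P_n)$ for the fit to all $n$ observations.

**Corollary 1.** *Under the assumptions of Theorem 2, let $n\ge2$ and take $K$ candidates with training size $m=\lceil n/2\rceil$. Suppose that each is of one of the following kinds.*

*(a) An empirical mean, $C_k(x\mid P_n)=\int\varphi_k(z,x)\,dP_n(z)$, for an arbitrary fixed function $\varphi_k$. In this case put $\omega_k=0$.*

*(b) A regressogram on a fixed finite partition, predicting zero on empty cells. In this case put $\omega_k=\sum_A1/P(X\in A)$, summed over the cells of positive probability.*

*Then*

$$ER(\hat C)\le\min_k\Big\{ER\big(C_k(\cdot\mid P_n)\big)+\frac{16M^2\omega_k}{n^2}\Big\}+3cM^2\frac{\log(2K)}n.$$

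**Proof.** We have $np\ge n/3$. In case (a), $b_k+(m/n)v_k$ is exactly the expected excess risk at sample size $n$.

In case (b), consider a cell with probability $\pi$, conditional mean $\mu$ and conditional variance $\sigma^2$. Then $|\mu|^2+\sigma^2\le M^2$. Let $\alpha_m=E(N^{-1};N>0)$ for $N$ binomial $(m,\pi)$. Apart from the approximation error, which is common to both sides, the cell contributes at most

$$\pi\{(m/n)\sigma^2\alpha_m+|\mu|^2e^{-m\pi}\}$$

to $b_k+(m/n)v_k$, and at least $\pi\sigma^2\alpha_n$ to the full-sample excess risk.

The inequality $1/N\le1/(N+1)+3/\{(N+1)(N+2)\}$ and the Cauchy–Schwarz inequality give, respectively,

$$\alpha_m\le\frac1{m\pi}+\frac3{(m\pi)^2},\qquad\alpha_n\ge\frac{(1-e^{-n\pi})^2}{n\pi}\ge\frac1{n\pi}-\frac1{(n\pi)^2}.$$

Also, $e^{-m\pi}\le(m\pi)^{-2}$. The first contribution therefore exceeds the second by at most $4M^2/(m^2\pi)$. Sum over the cells and apply (3). □

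If the best partition has $O(\sqrt n)$ cells of comparable probability, the entire remainder is $O(M^2\log(2K)/n)$.

## 4 Lower bounds

### 4.1 The price of adapting to the validation proportion

The next theorem says that a procedure which stays close to an easily validated predictor must pay an extra logarithm against candidates with small validation sets.

The argument is a constrained risk inequality in the manner of Brown and Low (1996). A related trade-off holds in online learning (Koolen, 2013). Parity-type functions have served as hard cases for cross-validated risk estimation (Kearns and Ron, 1999; Nachum et al., 2025). Here we hide noisy parities in the covariates by standard multiplicative secret sharing.

**Theorem 3.** *Let $np\in\{1,\dots,n-1\}$, $K\ge1$ and $\epsilon>0$, and suppose that $t=\log(K/\epsilon)\ge22$. Put $\alpha=1$ for squared error loss and $\alpha=1/2$ for indicator loss. For either loss, there exist a finite family $\mathcal P$ of distributions with $Y\in\{-1,1\}$, a constant predictor $C_0$, and candidates $C_1,\dots,C_K$ of training size $n(1-p)$, all bounded by one, with the following property.*

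*If a possibly randomized predictor $\hat C$, based on $n$ observations, satisfies*

$$ER(\hat C)\le R(C_0)+\frac{\epsilon}{(np)^\alpha}\qquad\text{for all }P\in\mathcal P,\tag{12}$$

*then, for some $P\in\mathcal P$,*

$$ER(\hat C)\ge\min_{1\le k\le K}ER(C_k^\circ)+\frac1{50}\min\Big\{1,\frac t{np}\Big\}^\alpha.$$

**Proof.** Write $q=np$, $m=n-q$ and $\rho=\epsilon/q^\alpha$. Put

$$d=\Big\lfloor\frac n{2q}\Big\rfloor+1,\qquad a=\binom m{d-1},\qquad\mu=\min\Big\{\frac12,\frac t{8q}\Big\},\qquad\lambda=\sqrt{\mu/a}.$$

A uniform $(d-1)$-subset of $n$ points meets a given $q$-set with probability at most $(d-1)q/n\le1/2$. Hence $a\ge\frac12\binom n{d-1}$. Since $(n+1)/d\le2q$,

$$\lambda^2\binom n{d-1}\le2\mu,\qquad\lambda^2\binom{n+1}d\le4q\mu.\tag{13}$$

Moreover, $4q\mu\le t/2$ and $1/q\le2\mu$, so

$$\rho\,e^{4q\mu}/K\le(2\mu)^\alpha e^{-t/2}.\tag{14}$$

*The distributions.* Take a large integer $N$. To each $u\in\{1,\dots,N\}$, attach a sign $\sigma_u$. Attach also signs $s^k_{J,u}$, one for each $k\le K$ and each $d$-subset $J$ of $\{1,\dots,N\}$ containing $u$. Let $x_u$ list the identifier $u$ and all its signs $s^k_{J,u}$. Each assignment of signs defines a member of $\mathcal P$, namely the uniform distribution on the pairs $(x_u,\sigma_u)$.

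Put $\beta=0$ for squared error loss and $\beta=\sqrt\mu/8$ for indicator loss. Under prior 0, all signs are independent, the $\sigma_u$ have mean $\beta$, and the other signs have mean zero. The products

$$\chi_J^k=\prod_{u\in J}\sigma_us^k_{J,u}$$

are then independent uniform signs, independent of the labels. For $k\ge1$, prior $k$ has density $\prod_J(1+\lambda\chi_J^k)$ with respect to prior 0. Under this prior the labels keep their distribution, and the $\chi_J^k$ are independent with mean $\lambda$.

Let $(X_0,Y_0)$ be a new observation, with identifier $u_0$. Choose $N$ so large that the probability $\delta$ of a repetition among the $n+1$ identifiers is at most $\min(\rho/4,\mu/64)$. Let $E_k$ denote expectation under prior $k$, conditionally on there being no repetition, and put $\bar E=K^{-1}\sum_{k\ge1}E_k$.

We may assume that $\hat C$ takes values in $[-1,1]$ for squared error loss and in $\{-1,1\}$ for indicator loss. The conditioning then changes a prior-averaged risk by at most $4\delta$ and $\delta$, respectively.

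*The likelihood ratio.* Fix the $n+1$ distinct identifiers. If $J$ contains any other identifier, the factor $1+\lambda\chi_J^k$ involves its own unobserved uniform sign and integrates to one. The likelihood ratio of the $n+1$ observations is therefore the product $Q^k$ of $1+\lambda\chi_J^k$ over the $d$-subsets of the observed identifiers.

Let $Q_-^k$ be the subproduct over the sets that omit $u_0$, and put $G=K^{-1}\sum_k(Q^k-Q_-^k)$. Under prior 0 these differences are independent and centered. By (13),

$$E_0G^2=\frac1K\Big\{(1+\lambda^2)^{\binom{n+1}d}-(1+\lambda^2)^{\binom nd}\Big\}\le\frac{2\mu e^{4q\mu}}K.$$

Let $g$ be a bounded function of the learning set, $X_0$ and any external randomization. Under $E_0$, the label $Y_0$ is independent of $(g,Q_-^1,\dots,Q_-^K)$. Hence

$$\Big|\bar E(Y_0g)-\frac\beta K\sum_kE_0(Q_-^kg)\Big|=|E_0(GY_0g)|\le\Big(\frac{2\mu e^{4q\mu}}K\,E_0g^2\Big)^{1/2}.\tag{15}$$

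*The candidates.* There are $a$ sets $J$ consisting of $u_0$ and $d-1$ of the $m$ training identifiers. For each such set, the *vote* $Y_0\chi_J^k$ can be computed from the training set and $X_0$, because the factor $Y_0^2$ cancels. Candidate $k$ uses these votes as described below. If identifiers repeat, it predicts 1.

*Squared error loss.* Let $C_0=0$, and let $C_k$ be $\lambda$ times the sum of the votes, truncated to $[-1,1]$. Under $E_k$, its risk is at most

$$E_k\Big(1-\lambda\sum_J\chi_J^k\Big)^2\le(1-\mu)^2+\mu\le1-\mu/2.$$

Put $g=\hat C(X_0)$. Since $E_0(Y_0-g)^2=1+E_0g^2$, assumption (12) gives $E_0g^2\le\rho+4\delta\le2\rho$. By (14) and (15),

$$\bar E(Y_0-g)^2\ge1-2\bar E(Y_0g)\ge1-4\sqrt2\,\mu e^{-t/4}\ge1-\mu/8.$$

The risk difference between $\hat C$ and $C_k^\circ$, averaged over $k$ and prior $k$, is thus at least $3\mu/8-8\delta\ge\mu/4$.

*Indicator loss.* Let $C_0=1$. Let $a'=2j+1$ be the largest odd number not exceeding $a$, so that $a'\ge a/2$. Let $C_k$ be the majority of the first $a'$ votes, in lexicographic order of $J$.

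Denote by $\psi(z)$ the mean of the majority of $a'$ independent signs of mean $z$. Then $\psi(0)=0$, and for $0\le z\le\lambda$,

$$\psi'(z)=a'\binom{2j}j4^{-j}(1-z^2)^j\ge\sqrt{a'/2}\,(1-\mu/2)\ge\tfrac38\sqrt a.$$

Under $E_k$, the risk of $C_k$ is therefore at most $\frac12-\frac3{16}\sqrt\mu$.

Put $g=1\{\hat C(X_0)=-1\}$. Under each $E_k$, the risk of $\hat C$ is $(1-\beta)/2+E_k(Y_0g)$. For $k=0$, assumption (12) gives $\beta E_0g\le\rho+\delta\le2\rho$. Since $g^2=g\ge0$, inequalities (14) and (15) yield

$$\bar E(Y_0g)\ge-(32\sqrt2\,\mu)^{1/2}e^{-t/4}\ge-\sqrt\mu/32.$$

The averaged risk difference is at least $(\frac3{16}-\frac1{16}-\frac1{32})\sqrt\mu-2\delta\ge\sqrt\mu/16$.

For both losses, some $P\in\mathcal P$ attains at least the average. The result follows from $\mu\ge\frac18\min(1,t/q)$. □

To compare this with the upper bounds, enter $C_0$ in the library with a proportion $\bar p\ge p$. A guarantee of the form $A\{\log(2K)/(n\bar p)\}^\alpha$ against $C_0$, as supplied by Theorems 1 and 2, is condition (12) with

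$$\epsilon=A\{(p/\bar p)\log(2K)\}^\alpha.$$

Once $K\bar p/p$ exceeds a constant depending only on $A$, we have $t\ge\max\{22,\frac14\log(2K\bar p/p)\}$. Any procedure with this guarantee must then incur a worst-case remainder of order at least

$$\min\Big\{1,\frac{\log(2K\bar p/p)}{np}\Big\}^\alpha$$

against the other candidates. This matches both theorems. For squared error loss, the conclusion holds even against the larger benchmark $b_k+v_k$.

### 4.2 The coefficient of the variance

**Theorem 4.** *Consider squared error loss, and fix a rational $p\in(0,1)$ and $a\ge0$. Let $n\to\infty$ through values with $np$ an integer, and let $\epsilon_n\to0$. Suppose that, for every finite covariate space and every single candidate of training size $n(1-p)$, some predictor satisfies*

$$ER(\hat C)-\theta_{opt}\le b_1+av_1+\epsilon_n$$

*for all $P$ with $|Y|\le1$. Then $a\ge1-p$.*

**Proof.** Let $X$ be uniform on $\{1,\dots,d\}$, let $Y\in\{-1,1\}$, and put $m=n(1-p)$. The candidate

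$$C_1^I(x)=\frac dm\sum_{i\in I}Y_i1\{X_i=x\}$$

has $b_1=0$ and $v_1\le d/m$.

Give the probabilities $P(Y=1\mid X=x)$ independent beta $(z/2,z/2)$ priors, where $z=\sqrt{n/d}$. If $N$ observations have covariate $x$, the Bayes risk for estimating $C_{opt}(x)$ is $z/\{(z+1)(z+N)\}$. Since $EN=z^2$, Jensen's inequality shows that every predictor has prior-averaged excess risk at least $(1+z)^{-2}$. Therefore

$$\frac dn\Big(1+\sqrt{d/n}\Big)^{-2}\le\frac a{1-p}\cdot\frac dn+\epsilon_n.$$

Take $d=\lfloor un\rfloor$ with $u>0$, let $n\to\infty$, divide by $u$, and let $u\to0$. □

## 5 Summary and discussion

The validation proportion need not be fixed in advance. One procedure can compete with every training size in a library, at the price of replacing $\log(2K)$ by $\log(2K\bar p/p)$. For the squared error and indicator losses, this price is necessary in the worst case.

Under squared error loss and a known conditional second moment bound, the variance of an arbitrary candidate can also be multiplied by $1-p$, with no increase in the order of the remainder. No smaller coefficient is possible. For empirical-mean predictors, this gives an inequality against the full-sample benchmark with leading constant one and remainder $O(M^2\log(2K)/n)$.

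Several limitations remain. Theorem 2 concerns a new aggregated predictor, and makes no claim for the ordinary cross-validated selector. As defined, that predictor averages over all subsamples and searches over all the colorings in Lemma 6. The proof gives $c=3.2\cdot10^{25}$, so it improves the order of the bounds but not their numerical value at practical sample sizes. The bias in (3) is still that of training size $n(1-p_k)$. The bounds also remain uninformative when $np_k$ stays bounded, which Theorem 3 shows to be unavoidable for arbitrary candidates.

We leave open whether a fast procedure with moderate constants can attain (3), and whether the variance reduction has an analogue for other strongly convex losses.
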